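# Computational Limits of Density Estimation in Smoothing Spline ANOVA Models: a Hidden Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density of $r$ variables from $n$ observations. The log-density is a sum of unknown interactions of order at most $q$ and smoothness $m$, and each variable has boundedly many neighbors. The minimax Kullback–Leibler risk is $rn^{-2m/(2m+1)}$ up to logarithms. Assume the SXDH assumption of pairing-based cryptography, let the degree and norm bounds exceed fixed constants, and let $r$ be a power of $n$. For $q\ge3$, we show that the best risk attainable in polynomial time is
$$rn^{-2m/(2m+1)}+\min\{r^2/n,\ r/\sqrt n\}$$
up to a factor $n^{o(1)}$. The same holds for $q=2$ when the power exceeds $1/2$. The lower bounds cover every estimator that returns an efficiently computable unnormalized log-density, whether or not it has ANOVA form. They also hold for binary variables, including Ising models.

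## 1. Introduction

Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_n\in\mathcal X=\mathcal X_0^r$ are independent with density $p_f=e^f/\int_{\mathcal X}e^f$, where integrals refer to the uniform probability measure. In the *continuous case*, $\mathcal X_0=[0,1)$ is a circle and $\varphi_1=1,\varphi_2,\dots$ is the trigonometric basis ordered by frequency. In the *binary case*, $\mathcal X_0=\{-1,1\}$, $\varphi_1=1$ and $\varphi_2(x)=x$.

Fix an integer $m\ge1$. Put $\psi_{\boldsymbol i}(\boldsymbol x)=\prod_j\varphi_{i_j}(x_j)$ and $\rho_{\boldsymbol i}=(i_1\cdots i_r)^{-2m}$. For $g=\sum g_{\boldsymbol i}\psi_{\boldsymbol i}$, the tensor product Sobolev norm and its dual are
$$\|g\|_{\mathcal H}^2=\sum g_{\boldsymbol i}^2/\rho_{\boldsymbol i},\qquad \|g\|_*^2=\sum\rho_{\boldsymbol i}g_{\boldsymbol i}^2 .$$
The ANOVA component $g_A$ collects the terms whose support $\{j:i_j>1\}$ equals $A$.

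Fix $2\le q\le\Delta$ and $B>0$, and let $r\ge q$. The class $\mathcal F$ consists of all $f=\sum_{A\in\mathcal A}f_A$ such that
$$1\le|A|\le q,\qquad\|f_A\|_{\mathcal H}\le B,\qquad |U_j|\le\Delta,\quad\text{where } U_j=\{j\}\cup\bigcup_{j\in A\in\mathcal A}A .$$
The collection $\mathcal A$ is unknown. Let
$$\delta_n=\left(\frac{n}{[\log(en)]^{q-1}}\right)^{-\frac{2m}{2m+1}}$$
in the continuous case and $\delta_n=1/n$ in the binary case.

The kernel ridge density estimator minimizes
$$-\frac1n\sum_if(\boldsymbol X_i)+\int_{\mathcal X}e^f+\lambda\|f\|_{\mathcal H}^2$$
(Silverman, 1982; Gu and Qiu, 1993). The manuscript that motivated this work (Anonymous, 2023) lowers its cost by random sketching and studies the rate $\delta_n$ for fixed $r$. The associated effective dimension is of order $n\delta_n$. A sketch shortens the coefficient vector, but the $r$-fold integral remains and the interactions still have to be selected. Jeon and Lin (2006), Gu, Jeon and Lin (2013) and Fan et al. (2026) use criteria that avoid the integral. We ask how much accuracy *any* fast procedure must lose.

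A *polynomial-time estimator* is a randomized algorithm that runs in time polynomial in $r+n$, reading digits of the observations. It returns a Boolean circuit that computes a number $\widehat f(\boldsymbol x)$ from the leading digits of $\boldsymbol x$. Its loss is $KL(p_f,p_{\widehat f})$. The estimator need not normalize $e^{\widehat f}$ or sample from it, and $\widehat f$ may be a spline, a neural network or anything else.

For $r$ a power of $n$, the risks in the continuous case are as follows, up to factors $n^{o(1)}$.

| Dimension | Minimax risk | Best polynomial-time risk |
|---|---|---|
| $r\le n^{1/(2m+1)}$ | $r\delta_n$ | $r\delta_n$ |
| $n^{1/(2m+1)}<r\le n^{1/2}$ | $r\delta_n$ | $r^2/n$, if $q\ge3$ |
| $r>n^{1/2}$ | $r\delta_n$ | $r/\sqrt n$ |

The last two polynomial-time entries require Assumption A below and sufficiently large constants $\Delta$ and $B$. Under these conditions, for $q\ge3$, a gap opens exactly when the number of variables passes the effective dimension. Beyond that point, additional smoothness does not improve the polynomial-time rate. For every $q\ge2$, consistency in polynomial time needs $r^{2-o(1)}$ observations. Without a time limit, $r^{1+1/(2m)+o(1)}$ observations suffice, and $r^{1+o(1)}$ in the binary case.

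The mechanism is simple. Interactions of size slightly below $n^{-1/2}$ cannot be located, but $r$ of them can shift the log-odds of two regions by nearly $r/\sqrt n$. The likelihood corrects this shift because it uses the volumes of the regions. We construct densities in $\mathcal F$ for which these volumes are computationally hidden, even given the data.

For discrete models, Abbeel, Koller and Ng (2006) obtain polynomial-time Kullback–Leibler guarantees from local marginals, and our estimator is in their spirit. Devroye, Mehrabian and Reddad (2020) determine total variation rates for Ising models without computational constraints. Daskalakis, Kandiros and Yao (2025) seek efficient counterparts and obtain optimal sample sizes for several classes of models.

Cryptographic lower bounds for learning distributions go back to Kearns et al. (1994). Bogdanov, Mossel and Vadhan (2008) encode circuits in Markov random fields with hidden variables, and Risteski and Vuong (2026) prove hardness of learning to *sample* from Ising models. Here every variable is observed, no sampler is required, and the task is solvable in polynomial time. What we determine is the best rate.

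We do not determine the polynomial-time rate for $q=2$ in the middle row. Estimates whose unnormalized density cannot be evaluated efficiently are outside our definition.

## 2. Upper Bound

Constants $c,C>0$ depend only on $m,q,\Delta,B$. We write $L=\log(ern)$.

**Lemma 1.** *The following hold for functions of a bounded number of variables.*

*(i) $\|g\|_{\sup}\le C\|g\|_{\mathcal H}$. On a bounded subset of $\mathcal H$, $\|g\|_{L_2}\to0$ implies $\|g\|_{\sup}\to0$.*

*(ii) $\|gh\|_{\mathcal H}\le C\|g\|_{\mathcal H}\|h\|_{\mathcal H}$ and $\|gh\|_*\le C\|g\|_{\mathcal H}\|h\|_*$.*

*(iii) Composition with a fixed smooth function maps bounded subsets of $\mathcal H$ to bounded subsets.*

*(iv) In the continuous case, the number of indices with a given support $A\neq\emptyset$ and $\rho_{\boldsymbol i}\ge\lambda$ is of order $\lambda^{-1/(2m)}[\log(1/\lambda)]^{|A|-1}$ as $\lambda\to0$.*

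*Proof.* Statement (i) follows from $\sum\rho_{\boldsymbol i}<\infty$ and the Cauchy–Schwarz inequality. Statement (iv) is the usual hyperbolic cross count.

For (ii) and (iii), only the continuous case needs proof. The norm is equivalent to $\sum_{\alpha\le(m,\dots,m)}\|\partial^\alpha g\|_{L_2}$. If $\sum_l\alpha_l\le(m,\dots,m)$, then
$$\Big\|\prod_l\partial^{\alpha_l}g_l\Big\|_{L_2}\le C\prod_l\|g_l\|_{\mathcal H}.$$
Indeed, applying Cauchy–Schwarz to the Fourier coefficients reduces this to the one-dimensional bound
$$\sup_\nu\sum_{\nu_1+\nu_2+\dots=\nu}\prod_l(1+|\nu_l|)^{-2(m-\alpha_l)}<\infty,$$
which holds because at most one exponent vanishes. The product rule, the chain rule and duality finish the proof. □

For $f\in\mathcal F$, the conditional density of a bounded set of variables given all the others involves boundedly many components of $f$. By Lemma 1, it lies between $c$ and $C$ and has $\mathcal H$-norm at most $C$. Averaging gives the same bounds for the marginal density $p_W$ of any bounded set $W$.

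**Lemma 2.** *If $f,g\in\mathcal F$ and $v=g-f$, then*
$$KL(p_f,p_g)\le C\min\Big\{\sum_A\|v_A\|_*,\ \sum_A\|v_A\|_{L_2}^2+\Big(\sum_A\|v_A\|_*\Big)^2\Big\}.$$

*Proof.* Differentiating the log-normalizer gives
$$KL(p_f,p_g)=\int_0^1(\mathbb E_{f+uv}v-\mathbb E_fv)\,du=\int_0^1(1-u)\operatorname{Var}_{f+uv}(v)\,du .$$
The functions $f+uv$ have neighborhoods of size at most $2\Delta$. Given the variables outside $A$, the mean of $v_A$ is therefore at most $C\|v_A\|_*$ in absolute value, and its second moment is at most $C\|v_A\|_{L_2}^2$. This proves the first bound.

For the second, divide the sets $A$ into boundedly many classes, so that two sets in one class are disjoint and no interaction meets both. Within a class, the $v_A$ are independent given the remaining variables. Apply the law of total variance to each class. □

**Theorem 1.** *There is a density estimator $\widehat p$ with $\sup_{f\in\mathcal F}\mathbb E_fKL(p_f,\widehat p)\le Cr(\delta_n+L/n)$.*

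*Proof.* For each $A$, discard the coefficients with $\rho_{\boldsymbol i}<\delta_n$. A volume comparison gives a $2B\delta_n$-net of $\{f_A:\|f_A\|_{\mathcal H}\le B\}$ in $\|\cdot\|_*$, of log-cardinality at most
$$\sum_{\rho_{\boldsymbol i}\ge\delta_n}\log(3\rho_{\boldsymbol i}/\delta_n)\le C(n\delta_n+L).$$
There are at most $e^{CrL}$ collections $\mathcal A$. By Lemma 2, we obtain a Kullback–Leibler net $\mathcal N$ of radius $Cr\delta_n$ with $\log|\mathcal N|\le Cr(n\delta_n+L)$. The progressive mixture over $\mathcal N$ has risk at most this radius plus $n^{-1}\log|\mathcal N|$ (Yang and Barron, 1999). □

**Theorem 2.** *There is a polynomial-time estimator with*
$$\sup_{f\in\mathcal F}\mathbb E_fKL(p_f,p_{\widehat f})\le CL^{4\Delta}\left(r\delta_n+\min\Big\{\frac{r^2}n,\frac r{\sqrt n}\Big\}\right).$$

*Proof.* Put $\lambda=L^{2\Delta}\delta_n$ and $\tau=L^{2\Delta}n^{-1/2}$, so that $\lambda\le C\tau$. If $\lambda$ exceeds a small constant, return $0$, whose loss is at most $Cr$. Otherwise define
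$$\|g\|_\circ=\max\{\|g\|_{L_2}/\sqrt\lambda,\ \|g\|_*/\tau\}.$$

For each $W$ with $|W|\le2\Delta$, let $\widehat p_W$ be the empirical series estimate of $p_W$ that uses the indices with $\rho_{\boldsymbol i}\ge\lambda$. There are at most $Cn\delta_nL^{2\Delta-1}$ such indices. With probability at least $1-1/n$, all coefficient errors, for all $W$, are at most $C\sqrt{L/n}$. On this event,
$$\|\widehat p_W-p_W\|_\circ\le C,\qquad\|\widehat p_W\|_{\mathcal H}\le C,$$
and $\widehat p_W\ge c$ by Lemma 1(i). The identity
$$\log\widehat p_W-\log p_W=(\widehat p_W-p_W)\int_0^1\frac{du}{u\widehat p_W+(1-u)p_W}$$
and Lemma 1 then give $\|\log\widehat p_W-\log p_W\|_\circ\le C$.

Let $g_{j,W}$ be the part of $\log(\widehat p_W\vee c)$ with $i_j>1$ and $\rho_{\boldsymbol i}\ge\lambda$, and let $f_{(j)}=\sum_{A\ni j}f_A$. If $W\supseteq U_j$, then $\log p_W-f_{(j)}$ does not depend on $x_j$. Hence $\|g_{j,W}-f_{(j)}\|_\circ\le C_1$ for a constant $C_1$.

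Among the sets $V\ni j$ with $|V|\le\Delta$, choose $V_j$ to minimize
$$\max_{W\supseteq V,\ |W|\le2\Delta}\|g_{j,V}-g_{j,W}\|_\circ .$$
The choice $V=U_j$ gives at most $2C_1$. Taking $W=V_j\cup U_j$ shows that $\|g_{j,V_j}-f_{(j)}\|_\circ\le3C_1$.

Retain a set $A$ with $|A|\le q$ if $A\subseteq V_j$ for every $j\in A$. Take $\widehat f_A$ from $g_{j,V_j}$ with $j=\min A$. The resulting neighborhoods have size at most $\Delta$. Every component, retained or not, has error at most $3C_1$ in $\|\cdot\|_\circ$. Lemma 2, with a larger $B$, bounds the loss by $C\min\{r\tau,\ r\lambda+r^2\tau^2\}$.

Finally, return $0$ if some $\|\widehat f_A\|_{\mathcal H}$ exceeds the bound valid on the event above. The complementary event then contributes at most $Cr/n$. There are polynomially many sets $W$. All required integrals have bounded dimension and polynomial Lipschitz constants, so grids of polynomial size suffice. □

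## 3. Some Lemmas

Let $\kappa$ be a security parameter. Two sequences of distributions are *indistinguishable* if every family of circuits of size $\kappa^{O(1)}$ has distinguishing advantage $\kappa^{-\omega(1)}$.

### 3.1. Hidden Counts

**Assumption A (SXDH).** *There are groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $\mathsf p\ge2^\kappa$ with a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique encodings of polynomial length. Membership, the group operations and the bilinear map are computable in polynomial time. The decisional Diffie–Hellman problem is hard for polynomial-size circuits in both $\mathbb G_1$ and $\mathbb G_2$.*

This is a standard assumption about classical computation. We represent a vector in $\mathbb F_{\mathsf p}^2$ by the corresponding powers of a generator. The hardness assumption then says that a random basis is indistinguishable from a random collinear pair. The next lemma counts the valid proofs in the proof system of Groth and Sahai (2008).

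**Lemma 3.** *Let secrets $k$ and labels $t$ be bit strings of fixed lengths at most $\kappa$. Let $\omega_k(t)\in\{1,\dots,2^{6\kappa}\}$ be computed by a polynomial-size circuit. Under Assumption A, there are a polynomial-size circuit $\mathsf V(\mathsf{pk},t,w)$, an integer $K_0\ge1$, and for each $k$ a distribution of keys $\mathsf{pk}$, with the following properties.*

*(i) For each key and label, $\mathsf V$ accepts exactly $K_0\omega_k(t)$ strings $w$, called witnesses.*

*(ii) Fix polynomially many labels $t_i$, and draw independent uniform witnesses $w_i$ for them. The distributions of $(\mathsf{pk},w_1,w_2,\dots)$ under any two secrets are indistinguishable.*

*Proof.* Take a NAND circuit that tests $v<\omega_k(t)$, for an integer $v$ with $6\kappa$ bits. Give each wire two unknowns $x_i,y_i\in\mathbb F_{\mathsf p}$. Impose $x_i=y_i$, $x_iy_i=x_i$, the gate equations, the value of $t$, and acceptance. With $x_0=y_0=1$, each equation has the form $\sum\gamma_{il}x_iy_l=0$. Once the wires of $k$ are fixed, there are exactly $\omega_k(t)$ solutions.

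Choose random bases $(a_1,b_1)$ and $(a_2,b_2)$ of $\mathbb F_{\mathsf p}^2$, represented in $\mathbb G_1$ and $\mathbb G_2$. Write vectors as
$$c_i=x_ib_1+\varrho_ia_1,\qquad d_l=y_lb_2+\sigma_la_2,\qquad c_0=b_1,\quad d_0=b_2 .$$
The key contains the bases and the $c_i$ for the wires of $k$, with uniform $\varrho_i$. A witness contains the other $c_i$, all the $d_l$, and for each equation a pair $(g_1,g_2)$ satisfying
$$\sum\gamma_{il}\,c_i\otimes d_l=a_1\otimes g_2+g_1\otimes a_2.\tag{3.1}$$
The bilinear map checks (3.1).

Equation (3.1) is solvable exactly when the coefficient $\sum\gamma_{il}x_iy_l$ of $b_1\otimes b_2$ vanishes. Its solutions are then
$$g_1=\Big(\sum\gamma_{il}x_i\sigma_l\Big)b_1+ua_1,\qquad g_2=\sum\gamma_{il}\varrho_id_l-ua_2,\qquad u\in\mathbb F_{\mathsf p}.$$
Thus every solution of the system has the same number $K_0$ of witnesses, which proves (i).

Given uniformly chosen solutions, these formulas generate the key and uniform witnesses from the represented bases by group operations. By Assumption A, we may replace each basis by a collinear pair with $a_j\ne0$. The $c_i$ and $d_l$ are then independent and uniform on the two lines. Each $(g_1,g_2)$ is still uniform among the solutions of (3.1). This distribution does not involve $k$, which proves (ii). □

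### 3.2. Modeling Circuits by Continuous or Discrete Variables

We now realize these counts within $\mathcal F$. Since $B$ is fixed, every variable is noisy, and the computation must tolerate errors. We use the restoration method of von Neumann (1956) and Pippenger (1985), with a cluster-counting argument like that of Gottesman (2014).

Suppose that $M\le r\le\kappa^{O(1)}$. Consider at most $3M$ *sites* $u$, each with a bit $o_u(t)\in\{-1,1\}$ computed from the label by $O(\kappa)$ gates. A *summary* is a pair $S=(t,\boldsymbol z)$, where $\boldsymbol z$ has one real coordinate per site.

**Lemma 4.** *In the setting of Lemma 3, for large $\kappa$, there is a block of at most $M\kappa^a$ variables with the properties below. The exponent $a\ge5$ depends only on the polynomial size bounds in Assumption A and Lemma 3.*

*(i) Each key determines a function $f_{\mathsf{pk}}$ that is a sum of smooth terms in at most two variables. The norms of the terms and the number of terms per variable are bounded by constants. Each site has a function $z_u(\boldsymbol x)\in[-2,2]$ that is a sum of two univariate terms of bounded norm. Different sites use different variables.*

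*(ii) There is a random variable $Z\in[-2,2]$ with mean one. Let $\nu_t$ be the law of $(o_u(t)Z_u)_u$, where the $Z_u$ are independent copies of $Z$. There are a Markov kernel $\mathcal K_{\mathsf{pk}}$ and a constant multiple $\mu$ of $e^{f_{\mathsf{pk}}}d\boldsymbol x$ such that*
$$\mu^*(d\boldsymbol x,d\boldsymbol z)=\sum_t\omega_k(t)\,\nu_t(d\boldsymbol z)\,\mathcal K_{\mathsf{pk}}\big((t,\boldsymbol z),d\boldsymbol x\big)$$
*differs from the image of $\mu$ under $\boldsymbol x\mapsto(\boldsymbol x,\boldsymbol z(\boldsymbol x))$ by at most $2e^{-\kappa^2}$ in total variation.*

*(iii) Fix polynomially many summaries $S_i$, and draw $\boldsymbol X_i\sim\mathcal K_{\mathsf{pk}}(S_i,\cdot)$ independently. Reveal polynomially many digits of each $\boldsymbol X_i$, and the values $f_{\mathsf{pk}}(\boldsymbol X_i)$ with each term rounded to $2r$ binary places. The resulting distributions under any two secrets are indistinguishable. The same holds for polynomially many blocks with independent keys.*

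*Proof.* Let $\ell$ be the length of $(t,w)$, and put $\Lambda=\ell+\kappa^2$. Choose an odd square $N\ge4\Lambda$ of order $\Lambda$. Take a $d$-regular multigraph on $N$ vertices whose nontrivial normalized eigenvalues are at most $1/32$ in absolute value. Powers of the Margulis graph provide one with $d$ an absolute constant (Hoory, Linial and Wigderson, 2006).

By the expander mixing lemma, two sets of size at least $N/16$ are joined by at least $dN/512$ edges. Let $R(Y)$ be the set of vertices with at least half of their neighbors in $Y$. Chebyshev's inequality and the eigenvalue bound give
$$|R(Y)|\le|Y|/64\qquad\text{if }|Y|\le N/4.\tag{3.2}$$
Below, $\varepsilon$ is a small constant and $\beta$ is a large constant with $e^{-2\beta}\le\varepsilon$. Both depend only on $d$.

*Step 1: noisy gates.* In the binary case, the *spin* of $x$ is $s(x)=x$. In the continuous case, let $\operatorname{sgn}x$ be $1$ on $[0,1/2)$ and $-1$ elsewhere. Choose a smooth $s$ with $s(x+1/2)=-s(x)$ that equals $\operatorname{sgn}$ outside a set of measure $\varepsilon$, on which $|s|<1$.

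A gate variable $y$ has conditional density proportional to $e^{\beta Hs(y)}$, where $H$ is one of
$$\pm1,\qquad\pm s(x_1),\qquad s(x_1)+s(x_2)\pm1 .$$
These choices implement constants, copy, NOT, OR and AND. The log of this density, including its normalizer, is a sum of smooth terms in at most two variables.

Generate $y$ from $N^2$ uniform candidates $Y_l$ and independent uniform numbers $U_l'$. Accept the first candidate with $U_l'\le e^{\beta(Hs(Y_l)-|H|)}$, or the last if none qualifies. This changes the conditional law by at most $(3/4)^{N^2}$.

Consider the candidates up to the first time that both spins $\pm1$ have appeared. Call the variable *sound* if this time is at most $N^2$ and all these candidates have $|s(Y_l)|=1$ and $U_l'>e^{-2\beta}$. Soundness depends only on the noise. It fails with probability at most $17\varepsilon$, by Wald's identity. A sound variable has spin $\pm1$ for every $H$, and its spin is the sign of $H$ when $|H|\ge1$.

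*Step 2: registers.* Form a logical circuit with input $(t,w)$, fan-in and fan-out at most two, and the key supplied by constant gates. Its outputs are $\Lambda$ copies of $\mathsf V\in\{-1,1\}$, together with $o_u(t)$ and $-o_u(t)$ for each site. Append to each output a chain of $N$ copy gates, called its *tail*.

Represent each input bit by a register of $N$ variables with density proportional to
$$\exp\Big\{-\beta\sum_{v}\sum_{v'\sim v}\big(1-s(x_v)s(x_{v'})\big)\Big\}.$$
Its logical value is the majority sign. By symmetry, this value is uniform and independent of the configuration flipped to have positive majority. We regard the flipped configuration as noise.

The normalizer is at least $4^{-N}$. If neither spin $\pm1$ occurs $7N/8$ times, then either $N/16$ spins are intermediate, or both spins occur at least $N/16$ times. The probability of this is at most
$$4^N\big(2^N\varepsilon^{N/16}+e^{-\beta N/512}\big)\le e^{-N}.$$

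Represent each logical gate by a register of $N$ *cells*. Cell $v$ applies the gate to the input registers at each neighbor of $v$. It then computes the majority of the $d$ results by a fixed circuit of gate variables. Call a cell *faulty* if one of its variables is not sound. Faults are independent, with probability at most $\varepsilon'=C_d\varepsilon$.

The block has at most $M\kappa^a$ variables. Let $P_0$ be its law. Up to the truncation in Step 1, $P_0$ is the law of a function $\Phi_{\mathsf{pk}}(t,w,\zeta)$, where $(t,w)$ is uniform and $\zeta$ collects all the noise.

*Step 3: errors.* In an input register, call a position *bad* if its spin differs from the logical value. In a gate register, define the bad set as the faulty cells together with $R(Y)$, where $Y$ is the union of the bad sets of its inputs. Bad sets depend only on $\zeta$, and every position outside them has the correct spin.

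Except with probability $re^{-N}$, each input register has at most $N/8$ bad positions and each gate register has at most $N/16$ faults. By (3.2) and induction, every bad set then has size at most $N/8$.

The output of a tail is the spin of the first cell in its last register. Define its *ideal output* by rerunning the tail with the same noise, after replacing all spins in the register that feeds it by the correct value. The errors of the ideal run also lie in the bad sets.

Join each cell of the tail to the positions that it reads. This graph has degree at most $2d$. If the actual and ideal outputs differ, a path of disagreements crosses the whole tail. Hence the connected bad component $\mathcal C$ of the output cell has at least $N$ elements. Each nonfaulty cell of $\mathcal C$ in the tail belongs to $R$ of the preceding layer of $\mathcal C$. Therefore
$$|\mathcal C|\le N/8+\#\{\text{faults in }\mathcal C\}+|\mathcal C|/64,$$
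so at least half of $\mathcal C$ is faulty.

There are at most $(2ed)^j$ connected sets of size $j$ containing the output cell. The probability that one of them is at least half faulty is at most $(4ed\sqrt{\varepsilon'})^j\le10^{-j}$. Summing over $j\ge N$, we find that all outputs equal their ideal versions, except with probability $Cre^{-N}$.

In the ideal run the feeding register has no errors, so the same argument applies to components of every size $j\ge1$. An ideal output is therefore wrong with probability at most $1/9+o(1)\le1/8$. Ideal outputs of different tails are independent given $(t,w)$. Let $Y_+$ and $Y_-$ be independent ideal outputs for the logical values $+1$ and $-1$.

*Step 4: the measure.* Let $z_u$ be the difference of the two outputs of site $u$, divided by $\mathbb E(Y_+-Y_-)\ge3/2$. Its ideal version has the law of $o_u(t)Z$, where $Z=(Y_+-Y_-)/\mathbb E(Y_+-Y_-)$.

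Let $y_1,\dots,y_\Lambda$ be the outputs for $\mathsf V$. Define $f_{\mathsf{pk}}$ as $\sum_jy_j$ plus the log-density of $P_0$, omitting the constant normalizers of the input registers. This gives (i). Put
$$\mu=\frac{2^\ell}{K_0(\mathbb Ee^{Y_+})^\Lambda}\,e^{\sum_jy_j}P_0 .$$

Passing to $\Phi_{\mathsf{pk}}$ and replacing all outputs by ideal outputs changes this measure by at most $C2^\ell e^\Lambda re^{-N}\le e^{-\kappa^2}$. After the replacement, each accepted input has mass $1/K_0$. Since $\mathbb Ee^{Y_-}\le e^{-1}\mathbb Ee^{Y_+}$, the rejected inputs have total mass at most $2^\ell e^{-\Lambda}\le e^{-\kappa^2}$.

For accepted inputs, the factor $e^{\sum y_j}$ changes only the law of the noise in the $\Lambda$ tails of $\mathsf V$, and does so independently of the key. Define $\mathcal K_{\mathsf{pk}}((t,\boldsymbol z),\cdot)$ as follows. Draw $\zeta$ from this modified law, conditioned on the ideal site values for label $t$ being $\boldsymbol z$. Draw a uniform witness $w$, and return $\Phi_{\mathsf{pk}}(t,w,\zeta)$. Lemma 3(i) gives (ii).

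*Step 5: simulation.* Given a summary, the law of $\zeta$ does not involve the key or the secret. Once $\zeta$ is fixed, each variable has at most $N^2$ possible values, and its value is determined by its parents or by one bit of $(\mathsf{pk},t,w)$. These choices, the required digits and the rounded terms of $f_{\mathsf{pk}}$ fit in tables of polynomial size. A polynomial-size circuit therefore computes everything revealed in (iii) from the key and the witnesses. Apply Lemma 3(ii) and average over $\zeta$. For several blocks, change the secrets one at a time. □

### 3.3. Weak Interactions

**Lemma 5.** *Let $\Gamma_0$ be a probability measure, and let $\xi_\pi$ be functions with $|\xi_\pi|\le1$, indexed by a random parameter $\pi$. Under $\Gamma_0$, suppose that each pair $(\xi_\pi,\xi_{\pi'})$ has the same law as its negative, and that*
$$n'\,\mathbb E\xi_\pi^4\le b,\qquad n'\,|\mathbb E\xi_\pi\xi_{\pi'}|\le b\{1+D(\pi,\pi')\}.$$
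*Suppose also that $D\geq 0$ and $\mathbb Ee^{D(\pi,\pi')}\le C$ for independent $\pi,\pi'$. Let $\Gamma_\pi\propto e^{\xi_\pi}\Gamma_0$. If $b\to0$, then $TV(\mathbb E_\pi\Gamma_\pi^{n'},\Gamma_0^{n'})\to0$.*

*Proof.* By symmetry and Taylor's theorem,
$$\int\frac{d\Gamma_\pi}{d\Gamma_0}\frac{d\Gamma_{\pi'}}{d\Gamma_0}d\Gamma_0=\frac{\mathbb E\cosh(\xi_\pi+\xi_{\pi'})}{\mathbb E\cosh\xi_\pi\ \mathbb E\cosh\xi_{\pi'}}\le1+|\mathbb E\xi_\pi\xi_{\pi'}|+C\mathbb E(\xi_\pi^4+\xi_{\pi'}^4).$$
Hence one plus the $\chi^2$-divergence is at most $\mathbb Ee^{Cb(1+D)}\le(\mathbb Ee^{1+D})^{Cb}\to1$. □

To check the condition on $D$, we use that the number $\mathrm{Fix}$ of fixed points of a uniform permutation satisfies $\mathbb Ee^{u\,\mathrm{Fix}}\le\exp(e^u-1)$ for $u\ge0$.

## 4. Lower Bound

**Theorem 3.** *Every density estimator satisfies $\sup_{f\in\mathcal F}\mathbb E_fKL(p_f,\widehat p)\ge cr\delta_n$.*

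*Proof.* Use $\lfloor r/q\rfloor$ independent blocks of $q$ variables. In each block, let $\mathbb J$ contain the $\lceil n\delta_n\rceil$ indices of full support with the largest $\rho_{\boldsymbol i}$. These satisfy $\rho_{\boldsymbol i}\ge c\delta_n$. Take
$$f_\theta=c_0n^{-1/2}\sum_{\boldsymbol i\in\mathbb J}\theta_{\boldsymbol i}\psi_{\boldsymbol i}$$
with independent uniform signs $\theta_{\boldsymbol i}$. For small $c_0$, its norm is at most $B$.

Neighboring sign vectors have divergence at most $Cc_0^2/n$. Since the log-densities are bounded, the squared Hellinger distance between two of these densities is at least $cc_0^2/n$ times their Hamming distance. Assouad's lemma (Tsybakov, 2008, Chapter 2) gives Bayes risk at least $c\delta_n$ for one block, in squared Hellinger loss and hence in Kullback–Leibler loss.

Now apply the chain rule for $KL$. The conditional density of a block under $\widehat p$, given fresh values of the earlier blocks, is a randomized estimator for that block. Summing over blocks completes the proof. □

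In the next two theorems, $\Delta_0$ is an absolute constant and $B_0$ depends only on $m$. They are chosen so that $\mathcal F$ contains, up to additive constants, the functions of Lemma 4 together with the weak interactions added below. We take
$$\kappa=\lfloor r^{\gamma/(10a)}\rfloor .$$
Variables outside the blocks are independent and uniform. All $o(1)$ terms refer to $r\to\infty$ and are uniform in $n$. With $h=\log(p_{\widehat f}/p_f)$, we use the identity
$$KL(p_f,p_{\widehat f})=\int(e^h-1-h)\,p_f.\tag{4.1}$$

**Theorem 4.** *Suppose that Assumption A holds, $q\ge2$, $\Delta\ge\Delta_0$ and $B\ge B_0$. Fix $\gamma\in(0,1)$ and a polynomial-time estimator. For all large $r$ and all $n\le r^{2-\gamma}$,*
$$\sup_{f\in\mathcal F}\mathbb E_fKL(p_f,p_{\widehat f})\ge\frac{r^{1-\gamma}}{\sqrt n},\qquad\sup_{f\in\mathcal F}\mathbb E_fTV(p_f,p_{\widehat f})\ge\frac12-o(1).$$

***Proof of Theorem 4.*** Let $M$ be a power of two between $\kappa^5\sqrt n$ and $2\kappa^5\sqrt n$. We use
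$$J=\lfloor r/(M\kappa^a)\rfloor\ge r^{1-\gamma/5}/(4\sqrt n)$$
independent blocks. Steps 1–3 concern a single block.

*Step 1: the densities.* Let $\mathbb U=\mathbb F_2^{\log_2M}$ and $\chi_u(v)=(-1)^{u\cdot v}$. A label is $t=(\sigma,t_1,t_2)\in\{-1,1\}\times\mathbb U^2$. There are two families of $M$ sites, with values $z_u,z'_u$ and bits
$$o_u(t)=\sigma\chi_u(t_1),\qquad o'_u(t)=\chi_u(t_2).$$
The secret $k$ is a uniform label, and $\bar k$ is $k$ with its sign reversed. Set
$$\omega_k(k)=2^{6\kappa},\qquad\omega_k(\bar k)=1,\qquad\omega_k(t)=2^{5\kappa}\ \text{ otherwise}.$$

Independently, let $\pi$ be uniform among the permutations of $\mathbb U$ that satisfy
$$\Big|\sum_u\chi_u(v)\chi_{\pi(u)}(v')\Big|\le\kappa\sqrt M\qquad\text{for all }(v,v')\ne(0,0).$$
By Hoeffding's inequality for sampling without replacement, these form a fraction $1-o(1)$ of all permutations. The log-density of the block is $f_{\mathsf{pk}}+T(\boldsymbol z(\boldsymbol x))$ up to a constant, where
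$$T(\boldsymbol z)=-\frac{2\kappa}M\sum_uo_u(k)\,o'_{\pi(u)}(k)\,z_uz'_{\pi(u)} .$$
It is pairwise, and $|T|\le8\kappa$.

Under $\nu_t$, the summands of $T$ are independent, so $T$ is sub-Gaussian about its mean with variance proxy $C\kappa^2/M$. The mean is $-2\kappa$ at $t=k$ and $2\kappa$ at $t=\bar k$. At all other labels it is at most $2\kappa^2/\sqrt M$ in absolute value. Thus
$$\nu_t(|T|>1)\le2e^{-c\kappa^3},\qquad\int T^4d\nu_t\le C\kappa^8/M^2,\qquad t\notin\{k,\bar k\}.\tag{4.2}$$

Let $\Gamma_0$ be the law of a summary with uniform $t$ and $\boldsymbol z\sim\nu_t$. Put $\xi_\pi=T\,1\{|T|\le1\}$ and
$$\Gamma_{k,\pi}\propto1\{t\notin\{k,\bar k\}\}\,e^{\xi_\pi}\,\Gamma_0 .$$
In the measure $2^{-5\kappa}e^T\mu^*$, the labels $k$ and $\bar k$ have total mass at most
$$2^\kappa e^{-2\kappa+o(1)}+2^{-5\kappa}e^{2\kappa+o(1)}\le2e^{-\kappa}.$$
By (4.2) and Lemma 4(ii), the block density is within $O(e^{-\kappa})$ in total variation of $\Gamma_{k,\pi}\mathcal K_{\mathsf{pk}}$. Moreover,
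$$\int e^Td\mu\le CM^22^{5\kappa}.\tag{4.3}$$

*Step 2: the summaries reveal little about $k$.* Fix $k$. Reversing $\sigma$ changes the sign of every $\xi_\pi$. Under $\Gamma_0$, the products $z_uz'_v$ are orthogonal for distinct pairs $(u,v)$. The two special labels have probability $1/M^2$. Together with (4.2), this gives
$$\mathbb E\xi_\pi^4\le\frac{C\kappa^8}{M^2},\qquad|\mathbb E\xi_\pi\xi_{\pi'}|\le\frac{C\kappa^2}{M^2}\{1+\mathrm{Fix}(\pi^{-1}\pi')\}.$$
Lemma 5 applies with $n'=n+1$ and $b=C\kappa^{-2}$. Removing the special labels costs a further $O(n/M^2)=o(1)$.

Let $\boldsymbol S$ consist of $n+1$ independent summaries from $\Gamma_{k,\pi}$. We have shown that its law given $k$ is within $o(1)$ of $\Gamma_0^{n+1}$, uniformly in $k$. The posterior of $k$ given $\boldsymbol S$ is therefore within $o(1)$ of uniform in expected total variation.

*Step 3: a comparison point.* Consider the predictive law of one further summary $S'=(t',\boldsymbol z')$ given $\boldsymbol S$. It is a mixture of the laws $\Gamma_{k,\pi}$. Its label is therefore within $o(1)$ of uniform, and the conditional density of $\boldsymbol z'$ with respect to $\nu_{t'}$ is at most $e^2$.

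Given $\boldsymbol S$, couple the posterior of $k$ and the predictive law of $t'$ maximally. Then draw $\pi$ from its posterior given $(k,\boldsymbol S)$. Independently, draw $\boldsymbol z'$ from its predictive law given $(t',\boldsymbol S)$. This construction has four properties:

- (a) $(k,\pi,\boldsymbol S)$ has its original law.
- (b) The $n+2$ summaries $(\boldsymbol S,S')$ are exchangeable.
- (c) $\mathbb P(t'=k)=1-o(1)$.
- (d) Given $(k,\pi,\boldsymbol S,t')$, the law of $\boldsymbol z'$ is at most $e^2\nu_{t'}$.

*Step 4: the estimator cannot recognize this point.* Carry out Step 3 independently in all blocks, and draw the keys. Apply the kernels to obtain $\boldsymbol X_1,\dots,\boldsymbol X_n,\boldsymbol X$ from the summaries $\boldsymbol S$, and $\boldsymbol X'$ from the summaries $S'$. By (a) and Step 1, the first $n+1$ points are within $o(1)$ in total variation of an independent sample from $p_f$, jointly with all the parameters.

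Run the estimator on $\boldsymbol X_1,\dots,\boldsymbol X_n$, and put
$$F=\widehat f-\sum_{\text{blocks}}f_{\mathsf{pk}} .$$
Let $\widetilde F$ be its version with rounded terms. Conditionally on all summaries and secrets, Lemma 4(iii) lets us replace every secret by one fixed secret. This changes the probability of $\widetilde F(\boldsymbol X)\le\widetilde F(\boldsymbol X')$ by $o(1)$. After the replacement, $\boldsymbol X$ and $\boldsymbol X'$ are exchangeable given the estimate and the keys, by (b). Hence, in the original experiment,
$$\mathbb P\{F(\boldsymbol X)\le F(\boldsymbol X')+1\}\ge1/2-o(1).\tag{4.4}$$

*Step 5: the estimated normalizer is too large.* Let $\widehat Z=\int e^Fd\mu^{\otimes}$, where $\mu^\otimes$ is the product of the block measures and the uniform measure on the unused variables.

Condition on the parameters, the estimate, and all the $\boldsymbol S$ and $t'$. The blocks of $\boldsymbol X'$ are then independent. By (d), the law of each is at most $e^2/\omega_k(t')$ times the $\boldsymbol x$-marginal of $\mu^*$. By Lemma 4(ii), this marginal is at most $2\mu$ outside a set of mass $O(e^{-\kappa^2})$. Markov's inequality gives, with probability $1-o(1)$,
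$$F(\boldsymbol X')-\log\widehat Z\le\sum_{\text{blocks}}\log\frac{2e^2}{\omega_k(t')}+\frac\kappa{10}.$$
By (c), with probability $1-o(1)$, at least $95\%$ of the blocks have $t'=k$. The sum is then at most $-5.7\kappa J\log2+CJ$.

By (4.2) and Lemma 4(ii), $T(\boldsymbol z(\boldsymbol X))\ge-1$ in all blocks with probability $1-o(1)$. Combining these facts with (4.3) and (4.4), we obtain, with probability at least $1/2-o(1)$,
$$\begin{aligned}h(\boldsymbol X)&=F(\boldsymbol X)-\log\widehat Z+\sum_{\text{blocks}}\Big\{\log\int e^Td\mu-T(\boldsymbol z(\boldsymbol X))\Big\}\\&\le-0.7\kappa J\log2+\kappa/10+CJ\log M\overset{\text{(i)}}{\le}-\kappa J/4,\end{aligned}$$
where (i) uses $\log M=o(\kappa)$.

By (4.1), the Kullback–Leibler risk, averaged over our random $f\in\mathcal F$, is at least $(\kappa J/4-1)(1/2-o(1))$. The average total variation risk is at least $(1-e^{-\kappa J/4})(1/2-o(1))$. The lower bound on $J$ completes the proof. □

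For $n>r^2$, the weak interactions cannot suppress a whole region. They can still change the odds of two observed regions, if three-way terms are available.

**Theorem 5.** *Suppose that Assumption A holds, $q\ge3$, $\Delta\ge\Delta_0$ and $B\ge B_0$. Fix $\gamma\in(0,1)$, $A_0>0$ and a polynomial-time estimator. For all large $r$ and all $n\le r^{A_0}$,*
$$\sup_{f\in\mathcal F}\mathbb E_fKL(p_f,p_{\widehat f})\ge r^{-\gamma}\min\Big\{\frac{r^2}n,\frac r{\sqrt n}\Big\}.$$

***Proof of Theorem 5.*** By Theorem 4, we may assume that $n>r^{2-\gamma}$. Use one block with $M=\lfloor r/\kappa^a\rfloor$. Choose an integer $K$ such that
$$\vartheta:=\log(1+1/K)\asymp\kappa^{-1}\min\{1,M/\sqrt n\}.$$
Since $\kappa^{2a+2}\le r^{\gamma/4}$, it suffices to bound the risk below by $c\vartheta^2$.

The label is $t\in\{-1,1\}$ and the secret is $k\in\{0,1\}$. Set $\omega_k(-1)=K$ and $\omega_k(1)=K+k$. There are three families of $M$ sites, all with bit $t$. For a pair $\pi=(\pi_1,\pi_2)$ of independent uniform permutations, add to $f_{\mathsf{pk}}$ the term
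$$T=-\frac{k\vartheta}{2M}\sum_uG\big(z_{1,u},z_{2,\pi_1(u)},z_{3,\pi_2(u)}\big),\qquad G(z_1,z_2,z_3)=\frac{z_1+z_2+z_3-z_1z_2z_3}2 .$$
This term has order three. Since $G$ is odd, under $\nu_t$ we have $T=-k\vartheta t/2+\xi_\pi$, where
$$\xi_\pi=-\frac{k\vartheta t}{2M}\sum_u\Big\{G\big(Z_{1,u},Z_{2,\pi_1(u)},Z_{3,\pi_2(u)}\big)-1\Big\}.$$
The product $\omega_k(t)e^{-k\vartheta t/2}$ does not depend on $t$. Let $\Gamma_0$ again have a uniform label and $\boldsymbol z\sim\nu_t$, and let $\Gamma_\pi\propto e^{\xi_\pi}\Gamma_0$. By Lemma 4(ii), the block density is within $O(e^{-\kappa^2})$ of $\Gamma_\pi\mathcal K_{\mathsf{pk}}$.

The conditional mean of $G(Z_1,Z_2,Z_3)$ given any one argument equals $1$. Two summands are therefore uncorrelated unless their triples share at least two sites. The number $D$ of such coincidences between $\pi$ and $\pi'$ is at most the sum of the fixed-point counts of three uniform permutations. Hölder's inequality gives $\mathbb Ee^D\le C$. Also,
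$$|\xi_\pi|\le4\vartheta,\qquad\mathbb E\xi_\pi^4\le C\vartheta^4/M^2,\qquad|\mathbb E\xi_\pi\xi_{\pi'}|\le C\vartheta^2D/M^2 ,$$
and reversing $t$ gives the required symmetry. By Lemma 5, for either secret, the law of $n+2$ summaries is within $o(1)$ of $\Gamma_0^{n+2}$.

Run the estimator on the first $n$ resulting points. Call the last two $\boldsymbol X,\boldsymbol X'$, with labels $t,t'$. Let $F=\widehat f-f_{\mathsf{pk}}$, with rounded version $\widetilde F$, and consider the event
$$E=\{t=1,\ t'=-1,\ \widetilde F(\boldsymbol X)-\widetilde F(\boldsymbol X')<-\vartheta/2\}.$$
Replacing the law of the summaries by $\Gamma_0^{n+2}$ and applying Lemma 4(iii) gives
$$\mathbb P_{k=1}(E)-\mathbb P_{k=0}(E)=o(1).\tag{4.5}$$

Suppose that the maximal risk is at most $\epsilon\vartheta^2$. By (4.1) and the fourth-moment bound, except with probability $C\epsilon+o(1)$, both $|h|$ and $|\xi_\pi|$ are at most $\vartheta/16$ at both test points. Since $F-h-T$ is constant, on $\{t=1,t'=-1\}$ we then have
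$$|F(\boldsymbol X)-F(\boldsymbol X')+k\vartheta|\le\vartheta/4 .$$
The rounding error is $o(\vartheta)$. Hence $\mathbb P_{k=1}(E)\ge1/4-C\epsilon-o(1)$ and $\mathbb P_{k=0}(E)\le C\epsilon+o(1)$. For a small constant $\epsilon$, this contradicts (4.5). □

Theorems 1–5 together give the table in Section 1.

**Corollary 1.** *Suppose that Assumption A holds, $\Delta\ge\Delta_0$ and $B\ge B_0$. Let $r=\lfloor n^\alpha\rfloor$ for a fixed $\alpha>0$. Put $b=2m/(2m+1)$ in the continuous case and $b=1$ in the binary case. The minimax Kullback–Leibler risk over $\mathcal F$ is $n^{\alpha-b+o(1)}$. If $q\ge3$, or if $q=2$ and $\alpha\notin(1-b,1/2]$, the optimal exponent of the risk among polynomial-time estimators is*
$$\max\Big\{\alpha-b,\ \min\big(2\alpha-1,\ \alpha-\tfrac12\big)\Big\},$$
*and the estimator of Theorem 2 attains it.*
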